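\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\Rep}{\mathit{Rep}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Hav}{\tilde H_\infty}

\title{Reusable Fuzzy Extractors under Source-dependent Distortions:
One-way Sketches are Necessary and, with Obfuscation,
Sufficient for Bounded Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

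\begin{abstract}
A fuzzy extractor (FE) derives a key from a noisy $n$-bit reading and
recovers it from any reading within distance $t$. It is reusable if one
source can safely be enrolled many times, and robust if forged helper
data are rejected. We ask which sources allow an unbounded polynomial
number of enrolments when the noise may depend on the source.

We show that the answer is given by one-way secure sketches. Suppose an
FE has no setup, has correctness error at most $1/(40n)$, and is reusable
under shifts combined with a source-dependent flip of one bit. Then it
yields such a sketch of radius $t-1$. Conversely, assuming
indistinguishability obfuscation (iO), a sketch of radius $t+r$ yields an
FE that is reusable under all shifts and all distortion circuits of a
fixed polynomial size that move the reading by at most $r$.
Simulation-extractable proofs make it robust in the common reference
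string model. Under iO and DDH, this covers every source of min-entropy at
least $C(t+r)\log\frac{n}{t+r}+2\lambda$, where $t+r\le n/2$, $C$ is a
constant and $\lambda$ is the security parameter. No random oracle is used.

Below min-entropy about $t\log\frac nt-2\lambda$, no reduction that treats
the source and the adversary as oracles can base reusability on a
falsifiable assumption or on iO, unless the assumption is false. This
holds for every FE with the above correctness, even on the structured
sources for which sample-then-lock was designed.
\end{abstract}

\section{Introduction}

Two parties with correlated observations can agree on a secret key by
talking in public \cite{Maurer}. \emph{Fuzzy extractors} (FEs) \cite{DORS}
treat the case where the observations are readings of one noisy source,
such as an iris, and a single message is sent. Alice runs $\Gen$ on her
reading $w\in\bits^n$ and gets a key $R$ and \emph{helper data} $P$. Bob
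runs $\Rep$ on $P$ and a reading within Hamming distance $t$ of $w$, and
gets $R$. To Eve, who sees $P$, the key should look random.

\noindent\textbf{Reusability and Robustness.}
A person enrols the same biometric with many organizations.
\emph{Reusability} asks that each key stay secret in this situation, and
\emph{robustness} asks that Bob reject helper data made by Eve.

The difficulty depends on how the readings are related. Boyen \cite{Boyen}
lets Eve choose a \emph{distortion function} $f$ and see an enrolment of
$f(w)$. Panja, Jiang and Safavi-Naini \cite{PJS} point out that the
constructions in this model handle only shifts $f(w)=w+z$. They call this
case (R1.1), and call arbitrary correlation (R1.2). The distinction
matters because a shift is independent of $w$, while the unreliable bits
of a biometric can depend on the biometric itself.

\noindent\textbf{Fuzzy Extractor Constructions.}
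A \emph{secure sketch} is public information that lets Bob recover $w$
exactly. The \emph{sketch-and-extract} approach publishes a sketch and
hashes $w$, at a cost of about $t\log\frac nt$ bits of entropy. Two linear
sketches reveal the difference of two close readings, so this approach is
unsafe when that difference depends on $w$.

Canetti et al.\ \cite{CFPRS} avoid sketches with \emph{sample-then-lock}.
Their FE tolerates arbitrary correlation and works for structured sources
of much lower entropy. It needs composable digital lockers, which come
from a random oracle or a non-falsifiable assumption. Panja et al.\
\cite{PJS} replace the lockers by extractors and add robustness, but their
theorems allow fewer than $n$ enrolments. This leaves a basic question.

\begin{quote}
\emph{Which sources can be enrolled an unbounded number of times under
source-dependent noise, without idealized primitives?}
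\end{quote}

\subsection{Our work}

We use \emph{one-way sketches} (Definition~\ref{def:sketch}). Such a
sketch is a circuit that outputs $w$ on all inputs near $w$ and never
outputs another string, and from which $w$ is hard to compute.

\textbf{Sketches are sufficient (Theorem~\ref{thm:pos}).}
Assume indistinguishability obfuscation (iO), and let the source have a
one-way sketch of radius $t+r$. Construction~\ref{con:1} is then reusable
any polynomial number of times, with the keys revealed. Eve may adaptively
choose any shift, and any distortion circuit of size at most $s$ that
moves the reading by at most $r$. The polynomial $s$ is fixed in advance.
Construction~\ref{con:2} adds robustness, using simulation-extractable
proofs and a common reference string (CRS).

With the decisional Diffie--Hellman (DDH) assumption in addition, and
$r\le t\le n/4$, min-entropy $O(t\log\frac nt+\lambda)$ is the only
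requirement on the source (Corollary~\ref{cor:minent}). To our knowledge,
no earlier FE for general min-entropy sources handles these distortions
without a random oracle or an assumption about correlated inputs.
Corollary~\ref{cor:struct} covers structured sources that can be
efficiently completed from a sample, when the distortions are independent
of the CRS. Some of these have entropy $O(\lambda)$ and tolerate
$\Omega(n)$ errors.

\textbf{Sketches are necessary (Theorem~\ref{thm:nec}).}
Take any FE without setup and with correctness error at most $1/(40n)$.
Suppose it is reusable under shifts combined with a source-dependent flip
of one bit, even with the other keys hidden. Then $O(n^4)$ of its helper
strings form a one-way sketch of radius $t-1$. So under iO, reusability
and one-way sketching are equivalent up to a loss in the radius
(Corollary~\ref{cor:equiv}).

\textbf{A threshold for black-box proofs (Theorem~\ref{thm:bb}).}
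For every FE with this correctness, and entropy below about
$t\log\frac nt-2\lambda$, reusability has no black-box proof from a true
falsifiable assumption or from iO. This holds even for sources whose
samples have almost full entropy. Thus Corollary~\ref{cor:minent} is within
a constant factor of the best that such proofs can give, once
$t\log\frac nt\gg\lambda$. We also show that even for a uniform source, the
distortions cannot be treated as oracles.

\emph{Overview of the proofs.}
Our helper data is an obfuscated program that outputs $R$ near the
enrolled reading $f(w)$. The proof replaces it by an equivalent program
that recovers $w$ from its input using a sketch, and then computes $f(w)$
itself. One sketch serves all enrolments, so leakage does not accumulate.

For necessity, we walk from the enrolled reading to a random point, one
coordinate at a time. $\Rep$ succeeds at the start of the walk and often
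fails at the end, so the average step has a noticeable effect. This gives
an efficient test of whether one bit was flipped before enrolment.
Source-dependent flips therefore send $w$ to anyone who holds a nearby
reading.

\textbf{Communication and computation cost.}
The helper data has size $\mathrm{poly}(n,s,\lambda)$ in
Corollary~\ref{cor:minent}, independently of the number of enrolments.
Since the constructions use iO, they are feasibility results.

\subsection{Related work}

Table~\ref{tab} lists the closest constructions. The schemes of
\cite{ACEK,WL} use standard assumptions and handle shifts. The scheme of
\cite{WLH} requires that differences of readings reveal little about the
source. The report \cite{PTJS} proposes a computational sample-then-lock
scheme in the standard model for structured sources.
Theorem~\ref{thm:bb} applies to that approach as to any other.

\begin{table}[!ht]
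\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llllcl}
\hline
Scheme & Source & Readings & Enrolments & Robust & Assumption\\
\hline
\cite{Boyen} & minEnt & shift & any poly. & -- & RO\\
\cite{WL} & minEnt & shift & any poly. & CRS & standard\\
\cite{CFPRS} & Strct & arbitrary & any poly. & -- & lockers\\
\cite{PJS} & Strct & arbitrary & $<n$ & CRS & none\\
Cor.~\ref{cor:minent} & minEnt & $(s,r)$ & any poly. & CRS & iO, DDH, NIZK\\
Cor.~\ref{cor:struct} & Strct$^*$ & $(s,r)^*$ & any poly. & CRS & iO, DDH, NIZK\\
\hline
\end{tabular}
\caption{\footnotesize Reusable FEs with keys revealed. minEnt: min-entropy
bound. Strct: structured source. RO: random oracle. $(s,r)$: see
Section~\ref{sec:fe}. $^*$Completable sources, with distortions fixed before
the CRS.}
\label{tab}
\end{table}

Obfuscating a proximity test to get an FE is due to Bitansky et al.\
\cite{BCKP}, who use the stronger virtual grey box obfuscation. Sketches
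that only keep $w$ unpredictable are studied in \cite{FMR}. Cachet et al.\
\cite{CHRF} give generic upgrades of FEs to privacy and robustness, and a
negative result on a generic upgrade to reusability. Robustness from
zero-knowledge proofs appears in \cite{FT}. Boyen \cite{Boyen} already
showed that information theoretic reuse needs restricted correlations.
Corollary~\ref{cor:it} is a version of this for every source, with
imperfect correctness.

Letting a simulated ciphertext compute a function of the key is the idea
behind bounded key-dependent message security \cite{BHHI}, and was combined
with iO in \cite{MPS}. Our bit-by-bit extraction follows Boyle, Chung and
Pass \cite{BCP}. Theorem~\ref{thm:bb} uses the simulatable attacks of Wichs
\cite{Wichs}, and its second part has analogues for key-dependent messages
\cite{HH} and tampering \cite{WMHT}. The new tool behind
Theorems~\ref{thm:nec} and~\ref{thm:bb} is the decoder of
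Appendix~\ref{app:nec}, which uses nothing about how the FE is built.

\section{Background and Definitions}

\emph{Notations.} All lengths and sizes are polynomially bounded functions
of the security parameter $\lambda$. We assume $n\ge\lambda$ and that
$\lambda$ is large. An \emph{efficient} adversary is a family of
polynomial-size circuits. Sources need not be efficiently samplable.
Addition of strings is XOR, $e_j$ is the $j$th unit vector, and $w[A]$ is
the restriction of $w$ to $A\subseteq[n]$. Unless stated otherwise, $d$ is
Hamming distance. Let $\Vol(\rho)=\sum_{i\le\rho}\binom ni$. Logarithms are
base 2.

We write $\Hav(X|Y)=-\log\E_{y}\max_x\Pr[X=x|Y=y]$. Further conditioning on
a variable with at most $2^b$ values lowers it by at most $b$ \cite{DORS}.

\noindent\textbf{Obfuscation.} An iO scheme is a randomized polynomial-time
algorithm such that $\iO(K)$ always computes the same function as the
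circuit $K$. If $K$ and $K'$ have equal size and compute the same function,
then $\iO(K)$ and $\iO(K')$ are computationally indistinguishable. See
\cite{JLS} for a construction.

\noindent\textbf{Lossy functions.} Under DDH there are two computationally
indistinguishable distributions of polynomial-size circuits $F$ on
$\bits^n$ \cite{PW}. In the first, $F$ is injective. In the second, it takes
at most $2^\lambda$ values.

\noindent\textbf{Zero-knowledge proofs.} By NIZK we mean a strongly
true-simulation extractable non-interactive zero-knowledge argument for NP.
It can be built from ordinary non-interactive zero knowledge, CCA-secure
encryption and strong one-time signatures \cite{DHLW}. Its setup outputs a
CRS, with trapdoors for a simulator and an extractor. Honest proofs always
verify. For an efficient adversary who may request proofs of statements
for which it supplies witnesses:
\begin{itemize}
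\item real and simulated proofs are indistinguishable;
\item given simulated proofs, it has negligible probability of producing a
new accepted statement--proof pair from which the extractor fails to get a
witness.
\end{itemize}

\noindent\textbf{Syndromes.} There is a constant $C$ with the following
property. For $1\le\rho\le n/2$, some linear map $H$ on $\bits^n$ has at
most $C\rho\log\frac n\rho$ output bits, and some polynomial-size circuit
$\mathsf{Dec}$ satisfies $\mathsf{Dec}(Hy)=y$ for all $y$ of weight at most
$\rho$. This is the decoder of \cite{SS} on a random bipartite expander of
left degree $O(\log\frac n\rho)$. We fix $C$ throughout.

\subsection{Fuzzy extractors}\label{sec:fe}

\begin{definition}[Fuzzy extractor]
An FE consists of polynomial-time algorithms $\Gen$ and $\Rep$, and
optionally a setup algorithm whose output $\crs$ is given to all parties.
$\Gen(w)$ outputs $R\in\bits^\xi$, where $\xi\ge1$, and $P$. The FE is
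\emph{$(t,\epsilon)$-correct} if, for all $w,w'\in\bits^n$ with
$d(w,w')\le t$,
\[\Pr[\Rep(w',P)=R]\ge1-\epsilon,\]
over $\crs$ and $(R,P)\gets\Gen(w)$.
\end{definition}

We take $\Rep$ to be deterministic, since its coins can be put in $P$.

A \emph{distortion} is a pair $(z,f)$ with $z\in\bits^n$ and
$f:\bits^n\to\bits^n$. It produces the reading $z+f(w)$, and is \emph{near}
if $z=0$. In an \emph{$(s,r)$-distortion}, $f$ is a circuit of size at most
$s$, and by convention $f(w)$ is replaced by $w$ whenever $d(f(w),w)>r$.
Random noise is modelled by hardwiring coins in $f$. In a \emph{one-bit
distortion}, $f$ is one of the maps
\[w\mapsto w,\qquad w\mapsto w+e_j,\qquad w\mapsto w+w_le_j .\]

\begin{definition}[Reusability and robustness]\label{def:strong}
In $\Exp^b$, the challenger draws $\crs$ and, independently, $w\gets W$.
The adversary gets $\crs$, adaptively queries the following oracles on
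$(s,r)$-distortions, and outputs a bit.
\begin{itemize}
\item $\mathsf{Enrol}(z,f)$ computes $(R,P)\gets\Gen(z+f(w))$. If $b=1$, it
replaces $R$ by a fresh uniform string. It returns $(R,P)$.
\item $\mathsf{Repro}(z,f,\tilde P)$ takes any $\tilde P$ that
$\mathsf{Enrol}$ has not yet returned. It returns $\Rep(z+f(w),\tilde P)$ if
$b=0$, and $\perp$ if $b=1$.
\end{itemize}
The FE is an \emph{$(s,r)$-srrFE} (strongly robust and reusable FE) for $W$
if $|\Pr[\Exp^0=1]-\Pr[\Exp^1=1]|$ is negligible for every efficient
adversary. It is \emph{$(s,r)$-reusable} if this holds for adversaries that
use only $\mathsf{Enrol}$.
\end{definition}

In the terms of \cite{PJS}, this is reusability of type (R2.2) with
post-application robustness. Our negative results apply to a much weaker
notion, of type (R2.1).

\begin{definition}[Weak reusability]\label{def:weak}
The adversary fixes distortions $(z_i,f_i)$, $0\le i\le\eta$, in advance.
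Let $(R^i,P^i)\gets\Gen(z_i+f_i(W))$. The adversary gets $\crs$,
$P^0,\dots,P^\eta$, and a string $R^*$ that is either $R^0$ or uniform. The
FE is \emph{weakly reusable} for $W$ under a class of distortions if every
efficient adversary that uses this class has negligible advantage in
telling the two cases apart.
\end{definition}

\begin{definition}[One-way sketch]\label{def:sketch}
Let $D:\bits^n\to\bits^n\cup\{\perp\}$ be a circuit. The pair $(w,D)$ is
\emph{$\rho$-good} if $D(x)\in\{w,\perp\}$ for all $x$, and $D(x)=w$ whenever
$d(x,w)\le\rho$. A \emph{one-way sketch} for $W$ of radius $\rho$ and size
$S$ is a random circuit $D$ of size at most $S$, jointly distributed with
$W$, such that:
\begin{enumerate}
\item $(W,D)$ is $\rho$-good except with negligible probability;
\item no efficient adversary computes $W$ from $D$ with non-negligible
probability.
\end{enumerate}
\end{definition}

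\begin{definition}[$(\alpha,m,N)$-source \cite{PJS}]
$W$ is an $(\alpha,m,N)$-source if $\Hav(W[A]\mid W[B],A,B)\ge\alpha$ for
random $A,B\subseteq[n]$ of sizes $m$ and $N$.
\end{definition}

The case $N=0$ gives the sources of \cite{CFPRS}. A one-bit distortion of
an $(\alpha,m,N)$-source is an $(\alpha-1,m,N)$-source, because it is a
known shift of $W$ once $W_l$ is given. So such readings are a special case
of (R1.2), up to one bit in $\alpha$.

\section{Constructions~\ref{con:1} \&~\ref{con:2}: Robust and Reusable FEs
from Sketches}

In the two constructions and Theorem~\ref{thm:pos}, $d$ may be any
shift-invariant pseudometric on $\bits^n$ that is computed by a
polynomial-size circuit. Let $\mathsf{Ball}[w,R]$ be the circuit that on
input $x$ outputs $R$ if $d(x,w)\le t$, and $\perp$ otherwise. Before
obfuscation, all circuits are padded to a common size
$\mathrm{poly}(n,\xi,s,S)$, specified in Appendix~\ref{app:pos}.

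\begin{construction}[Reusable FE]\label{con:1}
$\Gen(w)$ chooses a uniform $R\in\bits^\xi$ and coins $\omega$. It outputs
$R$ and $P=\Pi=\iO(\mathsf{Ball}[w,R];\omega)$. $\Rep(x,\Pi)$ outputs
$\Pi(x)$.
\end{construction}

\begin{construction}[srrFE]\label{con:2}
The CRS is that of a NIZK. $\Gen(w)$ computes $R$ and $\Pi$ as above. It
outputs $R$ and $P=(\Pi,\pi)$, where $\pi$ proves that
$\Pi=\iO(\mathsf{Ball}[w,R];\omega)$ for some witness $(w,R,\omega)$.
$\Rep(x,(\Pi,\pi))$ outputs $\Pi(x)$ if $\pi$ verifies, and $\perp$
otherwise.
\end{construction}

Both constructions are $(t,0)$-correct. Neither computes a sketch, and they
depend on the source only through the size bound $S$.

\begin{theorem}[Sketches are sufficient]\label{thm:pos}
Assume iO, and let $s$ and $S$ be polynomials. Construction~\ref{con:1} is
$(s,r)$-reusable for every source that has a one-way sketch of radius $t+r$
and size $S$. Assuming also a NIZK, Construction~\ref{con:2} is an
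$(s,r)$-srrFE for every such source.
\end{theorem}

\begin{proof}[Proof outline]
We simulate the whole experiment from the sketch $D$ alone. By iO, the
outcome depends, up to a negligible amount, only on the function that $D$
computes. Let $D_l$ be $D$ with its output suppressed unless bit $l$ of that
output is 1. Depending on $W_l$, the circuit $D_l$ is equivalent either to
$D$ or to the constant $\perp$. An adversary who could tell these two
simulations apart would therefore reveal every bit of $W$. The full proof
is in Appendix~\ref{app:pos}.
\end{proof}

\begin{corollary}[Min-entropy sources]\label{cor:minent}
Assume iO and DDH. Let $d$ be Hamming distance, let $s$ be a polynomial, and
let $1\le\rho=t+r\le n/2$. A single instance of Construction~\ref{con:1} is
$(s,r)$-reusable for all sources with
\[H_\infty(W)\ge C\rho\log\tfrac n\rho+2\lambda .\]
With a NIZK, Construction~\ref{con:2} is an $(s,r)$-srrFE for these sources.
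\end{corollary}

\emph{Low-entropy rate sources.} Call $W$ \emph{$S_0$-completable} if, for
each $m$-subset $A$, we can write $W=G_A(W[A],Z_A)$, where $G_A$ is a circuit
of size at most $S_0$ and $Z_A$ is independent of $W[A]$. Product
distributions and uniform distributions on affine subspaces are
$\mathrm{poly}(n)$-completable. Let $d_A(x,y)$ be the Hamming distance
between $x[A]$ and $y[A]$.

\begin{corollary}[Structured sources]\label{cor:struct}
Assume iO, DDH and a NIZK. Let $s$ and $S_0$ be polynomials, $\delta\le1/10$
and $\delta m\ge\lambda$. Add a random $m$-subset $A$ to the CRS, and run
Construction~\ref{con:2} with $d_A$ and tolerance $\lceil2\delta m\rceil$.
For Hamming distance, this FE is $(\delta n,e^{-\lambda/3})$-correct. It is
an $(s,\delta n)$-srrFE for every $S_0$-completable $(\alpha,m,N)$-source
with
\[\alpha\ge5C\delta m\log\tfrac1\delta+3\lambda,\]
provided that the distortions come from a polynomial-length list fixed
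before the CRS is drawn.
\end{corollary}

For an example, let $W$ be uniform on the row space of a random
$m\times n$ binary matrix. Any $m$ columns have a kernel of expected size at
most 2, so some matrix gives an $(m-1,m,0)$-source. Take $\delta$ to be a
small constant and $m=\lceil\lambda/\delta\rceil\le n$. The source then has
entropy $O(\lambda)$, and the FE corrects $\delta n$ errors. Both
corollaries are proved in Appendix~\ref{app:cor}.

\section{Sketches from Reusable FEs}

\begin{theorem}[Sketches are necessary]\label{thm:nec}
Let an FE without setup be $(t,\epsilon)$-correct, with $t\ge1$ and
$\epsilon\le1/(40n)$. If it is weakly reusable for $W$ under one-bit
distortions, then $W$ has a one-way sketch of radius $t-1$. The sketch is
computed from $W$ in polynomial time, with $O(n^4)$ calls to $\Gen$.
\end{theorem}

\begin{proof}[Proof outline]
To store the bit $w_l$, we enrol many readings $z+w+w_le_j$, with random
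public shifts $z$ and all positions $j$. A party who holds $x$ near $w$
randomizes the first $j-1$ coordinates of $x+z$, and measures how flipping
coordinate $j$ affects $\Rep$. The expected effects telescope over $j$, and
their sum changes sign with $w_l$. The helper strings keep $W$ hard to
compute, since $W$ would give the challenge key. The full proof is in
Appendix~\ref{app:nec}.
\end{proof}

Theorems~\ref{thm:pos} and~\ref{thm:nec} together give the following.

\begin{corollary}[Equivalence]\label{cor:equiv}
Assume iO and let $t\ge1$. For any source $W$, each statement implies the
next.
\begin{enumerate}
\item $W$ has a one-way sketch of radius $t+1$.
\item Some $(t,1/(40n))$-correct FE without setup is weakly reusable for $W$
under one-bit distortions.
\item $W$ has a one-way sketch of radius $t-1$.
\item For every polynomial $s$ and all $t'+r\le t-1$, some $(t',0)$-correct
FE without setup is $(s,r)$-reusable for $W$.
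\end{enumerate}
\end{corollary}

The decoder of Theorem~\ref{thm:nec} also shows that a bound on the number
of enrolments, as in \cite{PJS}, is needed for information theoretic
security even when no other key is revealed.

\begin{corollary}\label{cor:it}
Take any source and any $(1,1/(40n))$-correct FE, with or without a CRS. An
unbounded adversary who uses $O(n^4)$ one-bit distortions has advantage at
least $1/(20n)$ in Definition~\ref{def:weak}.
\end{corollary}

\section{A Black-box Barrier for Low-entropy Rate Sources}

A \emph{game assumption} \cite{Wichs} consists of an interactive challenger,
possibly inefficient, and a constant $c$. It states that no efficient
adversary wins with probability more than $c+\mathrm{negl}(\lambda)$.
Falsifiable assumptions have this form. So does the security of an iO
scheme, where the challenger checks equivalence by exhaustive search.

An \emph{attacker} on Definition~\ref{def:weak} is a tuple of deterministic
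functions, possibly inefficient: a sampler that maps uniform $n$-bit coins
to $W$, the distortions, and a distinguisher.

\begin{definition}[Black-box reduction]\label{def:bb}
A black-box reduction for a class of attackers provides, for every
polynomial $p$, a polynomial $p'$ and an efficient oracle algorithm $\cB$
with the following property. For all large $\lambda$, given oracle access to
any attacker in the class that has advantage at least $1/p(\lambda)$ at
$\lambda$, $\cB$ wins the game at $\lambda$ with probability at least
$c+1/p'(\lambda)$.
\end{definition}

The reduction uses the attacker at the same $\lambda$. It may choose the
sampler's coins and the CRS, and may submit malformed helper data.

Call $W$ \emph{$k$-spread} if $H_\infty(W[T])\ge|T|-1$ for every
$T\subseteq[n]$ with $|T|\le k$. Such a source has min-entropy at least
$k-1$. For fixed sets with $|A\cup B|\le k$, it satisfies
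$\Hav(W[A]\mid W[B])\ge|A\setminus B|-1$. So for $m+N\le k$ it is an
$(\alpha,m,N)$-source, with $\alpha$ within one bit of the value for the
uniform source.

\begin{theorem}[Black-box barrier]\label{thm:bb}
Let an FE, with or without a CRS, be $(t,\epsilon)$-correct, with $t\ge1$ and
$\epsilon\le1/(40n)$. Suppose a black-box reduction bases its weak
reusability on a game assumption, for either of the following classes of
attackers with a suitable $\eta=O(n^4)$. Then the assumption is false.
\begin{itemize}
\item[(a)] The source is any $k$-spread source, where
\[1\le k\le\log\Vol(t-1)-2\lambda .\]
The distortions are one explicit list of near one-bit distortions, given in
Appendix~\ref{app:bb} and known to the reduction.
\item[(b)] The source is uniform. The distortions are any near distortions
that change at most one bit, and are given as oracles.
\end{itemize}
\end{theorem}

\begin{proof}[Proof outline]
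For (a), the source is a random code. The distinguisher runs the decoder of
Theorem~\ref{thm:nec} on a secret noisy copy of every codeword. On honest
helper data, this finds $W$ with noticeable probability. On any helper data,
a codeword that the reduction has not sampled is decoded correctly with
probability at most $1/\Vol(t-1)$. So the search can be limited to the
sampled codewords, which makes the attack efficient to simulate. The full
proof is in Appendix~\ref{app:bb}.
\end{proof}

For $t\ge2$ we have $\log\Vol(t-1)\ge(t-1)\log\frac n{t-1}$. So (a) and
Corollary~\ref{cor:minent} with $r=1$ meet up to a constant factor, once
$t\log\frac nt$ exceeds a large multiple of $\lambda$. The theorem also
explains two features of our proofs. Theorem~\ref{thm:pos} avoids (b) by
using the code of the distortions. Corollary~\ref{cor:struct} avoids (a) by
using the circuit $G_A$ that describes the source.

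\section{Concluding remarks}

Under iO, and up to a loss in the radius, a source allows unbounded reuse
under bounded distortions exactly when it has a one-way sketch. For general
sources, black-box proofs cannot go below entropy of order $t\log\frac nt$.
Our constructions do not cover distortions whose size is unknown in advance,
or arbitrarily correlated readings that are far from every known shift of
$w$. Removing these restrictions, and replacing iO by a weaker assumption,
remain open.

\appendix

\subsection{\textbf{Proof of Theorem~\ref{thm:pos}}}\label{app:pos}

We treat Construction~\ref{con:2}. For Construction~\ref{con:1}, delete the
CRS, the proofs and $\mathsf{Repro}$ throughout. Fix an efficient adversary
$\cA$. Our reductions may take fixed strings and circuits as advice. Hence
the negligible bounds in Lemmas~\ref{lem:real} and~\ref{lem:func} are uniform
over the strings and circuits named there.

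Let $D_\perp$ be the circuit that always outputs $\perp$. For $l\in[n]$, let
$D_l(x)=D(x)$ if $D(x)$ is a string whose $l$th bit is 1, and let
$D_l(x)=\perp$ otherwise. Let $S'=S+O(n)$ bound the sizes of $D$, $D_l$ and
$D_\perp$. For a circuit $D'$ of size at most $S'$ and an $(s,r)$-distortion
$(z,f)$, define the circuit $K[D',z,f,R]$ as follows.

\begin{quote}
On input $x$, compute $v=D'(x+z)$. If $v\ne\perp$ and $d(x,z+f(v))\le t$,
output $R$. Otherwise output $\perp$.
\end{quote}

The padding size is the largest size of these circuits, of $D_\perp$, and of
the circuits $\mathsf{Ball}[w,R]$.

\begin{lemma}\label{lem:equiv}
If $(w,D)$ is $(t+r)$-good, then $K[D,z,f,R]$ and $\mathsf{Ball}[z+f(w),R]$
compute the same function.
\end{lemma}
\begin{proof}
If $d(x,z+f(w))\le t$, then
\[d(x+z,w)\le d(x+z,f(w))+d(f(w),w)\le t+r.\]
So $v=w$ and both circuits output $R$. Otherwise $v\in\{w,\perp\}$, and in
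either case both circuits output $\perp$.
\end{proof}

The efficient experiment $\Sim(D')$ generates the CRS with its trapdoors and
runs $\cA$ with the following oracles.
\begin{itemize}
\item $\mathsf{Enrol}(z,f)$ chooses a uniform $R$. It returns $R$, the
program $\Pi=\iO(K[D',z,f,R])$, and a simulated proof for $\Pi$.
\item $\mathsf{Repro}(z,f,\tilde P)$ verifies the proof in $\tilde P$ and
extracts a witness $(\tilde w,\tilde R,\tilde\omega)$. If either step fails,
it returns $\perp$. Otherwise it returns $K[D',z,f,\tilde R](\tilde w)$.
\end{itemize}
Let $p(D')$ be the probability that $\cA$ outputs 1 in $\Sim(D')$.

\begin{lemma}\label{lem:real}
If $(w,D)$ is $(t+r)$-good, then $|\Pr[\Exp^0=1\mid W=w]-p(D)|$ is
negligible.
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be $\Exp^0$ with $W=w$. In $\Gamma_1$, all proofs are
simulated. The two games are indistinguishable by zero knowledge.

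In $\Gamma_2$, $\mathsf{Repro}$ verifies and extracts as above. It returns
$\perp$ on failure, and $\mathsf{Ball}[\tilde w,\tilde R](z+f(w))$ otherwise.
When extraction succeeds, this is the answer of $\Gamma_1$, because $\iO$
always preserves the function. So the games agree until some query has an
accepted proof on which extraction fails. Such a query is a new
statement--proof pair, and all statements proved in $\Gamma_1$ are true with
known witnesses. A reduction can run $\Gamma_1$, stop at a random
$\mathsf{Repro}$ query and output it. By extractability, the event has
negligible probability.

Since $d$ is symmetric, Lemma~\ref{lem:equiv} gives
\begin{align*}
\mathsf{Ball}[\tilde w,\tilde R](z+f(w))
&=\mathsf{Ball}[z+f(w),\tilde R](\tilde w)\\
&=K[D,z,f,\tilde R](\tilde w).
\end{align*}
So $\Gamma_2$ and $\Sim(D)$ have the same $\mathsf{Repro}$ oracle. Their
$\mathsf{Enrol}$ oracles obfuscate equivalent circuits of equal size, again
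by Lemma~\ref{lem:equiv}. We switch these circuits one query at a time. Each
step is indistinguishable by iO, through a reduction that holds $w$, $D$ and
the trapdoors.
\end{proof}

\begin{lemma}\label{lem:func}
There is a negligible $\nu$ such that $|p(D')-p(D'')|\le\nu$ for all
equivalent circuits $D',D''$ of size at most $S'$.
\end{lemma}
\begin{proof}
The circuits $K[D',z,f,R]$ and $K[D'',z,f,R]$ are always equivalent. So the
$\mathsf{Repro}$ oracles are identical, and the $\mathsf{Enrol}$ answers can
be switched one at a time by iO.
\end{proof}

\begin{lemma}\label{lem:null}
For the one-way sketch $D$, the expectation $\E|p(D)-p(D_\perp)|$ is
negligible.
\end{lemma}
\begin{proof}
Suppose it is at least $2\gamma$ for infinitely many $\lambda$, where
$\gamma=1/\mathrm{poly}(\lambda)$. Then with probability at least
$\gamma-\mathrm{negl}(\lambda)$, the pair $(W,D)$ is good and
$|p(D)-p(D_\perp)|\ge\gamma$. Assume this event.

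Given $D$, estimate $p(D)$, $p(D_\perp)$ and $p(D_1),\dots,p(D_n)$ by running
$\Sim$ repeatedly. With $O(n/\gamma^2)$ runs each, all errors are at most
$\gamma/10$ except with negligible probability. Guess $W_l=1$ if the estimate
of $p(D_l)$ is closer to that of $p(D)$ than to that of $p(D_\perp)$, and
guess $W_l=0$ otherwise.

The circuit $D$ outputs only $W$ or $\perp$. So $D_l$ is equivalent to $D$ if
$W_l=1$, and to $D_\perp$ if $W_l=0$. By Lemma~\ref{lem:func}, the estimate
of $p(D_l)$ is within $0.3\gamma$ of the correct reference estimate. The two
reference estimates are at least $0.8\gamma$ apart, so every guess is right.
This contradicts one-wayness.
\end{proof}

Let $\Sim^*$ be the experiment in which $\mathsf{Enrol}$ returns a uniform
key, a fresh $\iO(D_\perp)$ and a simulated proof, and $\mathsf{Repro}$
returns $\perp$. The circuit $K[D_\perp,z,f,R]$ always outputs $\perp$, so by
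iO, $\Sim(D_\perp)$ is indistinguishable from $\Sim^*$. By
Lemmas~\ref{lem:real} and~\ref{lem:null}, $\Exp^0$ is therefore
indistinguishable from $\Sim^*$, for every efficient adversary.

Finally, let $\cA'$ run $\cA$, replace each received key by a fresh uniform
one, and answer all $\mathsf{Repro}$ queries itself with $\perp$. Then
$\Exp^1$ with $\cA$ is identical to $\Exp^0$ with $\cA'$. The latter is
indistinguishable from $\Sim^*$ with $\cA'$, which is identical to $\Sim^*$
with $\cA$. Hence $\cA$ has negligible advantage. \hfill$\square$

\subsection{\textbf{Proofs of Corollaries~\ref{cor:minent}
and~\ref{cor:struct}}}\label{app:cor}

\begin{lemma}\label{lem:lossy}
Assume DDH. Let $Y$ be a random polynomial-size circuit such that $Y(x)=W$
whenever $d(x,W)\le\rho$, and $\Hav(W|Y)\ge2\lambda$. Then $W$ has a one-way
sketch of radius $\rho$ and size $|Y|+\mathrm{poly}(n)$.
\end{lemma}
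\begin{proof}
Choose an injective $F$ from the lossy function family. Let $D(x)=Y(x)$ if
$F(Y(x))=F(W)$, and $D(x)=\perp$ otherwise. By injectivity, $(W,D)$ is
$\rho$-good.

The circuit $D$ is built from $(Y,F,F(W))$. If $F$ is chosen lossy instead,
the success probability of an efficient predictor changes negligibly. To see
this, fix $(W,Y)$ as advice. A lossy $F$ is independent of $(W,Y)$ and takes
at most $2^\lambda$ values. So the success probability is then at most
$2^\lambda2^{-2\lambda}$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:minent}.}
Let $Y(x)=x+\mathsf{Dec}(Hx+HW)$. This equals $W$ whenever $d(x,W)\le\rho$.
The circuit depends on $W$ only through $HW$, so $\Hav(W|Y)\ge2\lambda$. Its
size bound does not depend on the source. Apply Lemma~\ref{lem:lossy} and
Theorem~\ref{thm:pos}. \hfill$\square$

\smallskip
\noindent\textbf{Proof of Corollary~\ref{cor:struct}.}
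Put $t'=\lceil2\delta m\rceil$. By the Chernoff bound for sampling without
replacement, a fixed vector of weight at most $\delta n$ has more than $t'$
ones in $A$ with probability at most $e^{-\delta m/3}\le e^{-\lambda/3}$.
This proves correctness.

Write each $f$ in the list as a circuit of size $s'=s+\mathrm{poly}(n)$ that
includes the convention $d(f(w),w)\le\delta n$. Both $f$ and $W$ are
independent of $A$. So, except with negligible probability,
$d_A(f(W),W)\le t'$ for every $f$ in the list. In that case the experiment is
the one for $(s',t')$-distortions under $d_A$.

We have $\Hav(W[A]\mid A)\ge\alpha$. By Markov's inequality, all but a
$2^{-\lambda}$ fraction of the sets $A$ satisfy
$H_\infty(W[A])\ge\alpha-\lambda$. Fix such an $A$. Take $H$ for length $m$
and radius $2t'$. Since $4\delta m\le2t'\le5\delta m\le m/2$, it has at most
$5C\delta m\log\frac1\delta$ output bits. Define
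\[Y(x)=G_A\big(x[A]+\mathsf{Dec}(Hx[A]+HW[A]),\,Z_A\big).\]
Then $Y(x)=W$ whenever $d_A(x,W)\le2t'$. The circuit is determined by $Z_A$
and $HW[A]$, and $Z_A$ is independent of $W[A]$. Hence
\[\Hav(W|Y)\ge\alpha-\lambda-5C\delta m\log\tfrac1\delta\ge2\lambda.\]
Lemma~\ref{lem:lossy} and Theorem~\ref{thm:pos} now apply with $d_A$. Applying
them to the worst such $A$ for each $\lambda$ gives one negligible bound for
all these sets. \hfill$\square$

\subsection{\textbf{Proofs of Theorem~\ref{thm:nec} and
Corollary~\ref{cor:it}}}\label{app:nec}

In this subsection and the next, the FE is $(t,\epsilon)$-correct with
$t\ge1$ and $\epsilon\le1/(40n)$. It may have a CRS unless we say otherwise.
For uniform $V\in\bits^n$ and $(R,P)\gets\Gen(V)$, define
\[\psi(y)=\Pr[\Rep(V+y,P)=R],\qquad\theta=\E_y\,\psi(y).\]
The probability includes $\crs$, and $y$ is uniform in the second expression.
If the reading enrolled in $P^0$ is uniform, then testing
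\begin{equation}\label{eq:trivial}
\Rep(U,P^0)=R^*\quad\text{for an independent uniform }U
\end{equation}
has advantage at least $\theta-1/2$.

\emph{Sending a message.} Let $w\in\bits^n$ and $\mu\in\bits^L$, with
$L\le2n$. Put
\[(b_1,\dots,b_{L+2})=(0,1,\mu_1,\dots,\mu_L),\qquad M=1024n^2.\]
For each index $i=(l,j,h)\in[L+2]\times[n]\times[M]$, let $P^i$ be the helper
data of
\begin{equation}\label{eq:send}
\Gen(z_i+w+b_le_j).
\end{equation}
In \emph{near mode}, all $z_i$ are zero. In \emph{shift mode}, they are
independent, uniform and public. There are $\eta=O(n^4)$ indices. If $\mu=w$,
these enrolments use one-bit distortions.

\emph{The decoder.} For each $i=(l,j,h)$, choose an independent \emph{mask}
$u_i$ that is uniform on the first $j-1$ coordinates and zero elsewhere. For
$x\in\bits^n$, put $x_i=x+z_i$ and
\begin{align*}
\sigma_i(x)={}&\mathbf 1[\Rep(x_i+u_i,P^i)=\Rep(x_i,P^i)]\\
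&-\mathbf 1[\Rep(x_i+u_i+e_j,P^i)=\Rep(x_i,P^i)].
\end{align*}
Let $T_l(x)$ be the average of $\sigma_{(l,j,h)}(x)$ over $j$ and $h$. The
decoder $D(x)$ outputs $\perp$ if $T_1(x)-T_2(x)<1/(4n)$. Otherwise it outputs
the $L$-bit string whose $l$th bit is 0 exactly when
\[T_{l+2}(x)>\tfrac12\big(T_1(x)+T_2(x)\big).\]
This is a polynomial-size circuit built from the CRS, helper strings, shifts
and masks.

For fixed $\crs,w,x$, the mean of $T_l(x)$ depends on $l$ and $\mu$ only
through $b_l$. Call it $\Delta_{b_l}$, and define the \emph{gap}
\[g(\crs,w,x)=\Delta_0-\Delta_1\in[-2,2].\]

\begin{lemma}\label{lem:dec}
Fix $\crs$, $w$ and $\mu$. In either mode, with probability at least
$1-2^{-n}$, the following holds for all $x$: $D(x)\in\{\mu,\perp\}$, and
$D(x)=\mu$ if $g(\crs,w,x)\ge1/(2n)$.
\end{lemma}
\begin{proof}
Put $\tau=1/(16n)$. Each $T_l(x)$ is an average of $nM$ independent variables
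in $[-1,1]$. By Hoeffding's inequality,
\[\Pr[\,|T_l(x)-\Delta_{b_l}|\ge\tau\,]\le2e^{-nM\tau^2/2}=2e^{-2n}.\]
A union bound over $l$ and $x$ gives $(4n+4)2^ne^{-2n}\le2^{-n}$. Assume that
all deviations are below $\tau$.

If $D(x)\ne\perp$, then $T_1-T_2\ge4\tau$. A value $T_l$ with $b_l=0$ is less
than $2\tau$ from $T_1$, so it lies above the midpoint. A value with $b_l=1$
is less than $2\tau$ from $T_2$, so it lies below. Hence $D(x)=\mu$. If
$g\ge1/(2n)=8\tau$, then $T_1-T_2>6\tau$, so $D(x)\ne\perp$.
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose $\theta\le0.6$, and let $y$ have weight at most $t-1$.
\begin{itemize}
\item[(i)] In near mode, $\E\,g(\crs,V,V+y)\ge1/n$ for uniform $V$.
\item[(ii)] In shift mode, $\E\,g(\crs,w,w+y)\ge1/n$ for every $w$.
\end{itemize}
In both cases, $g\ge1/(2n)$ with probability at least $1/(4n)$.
\end{lemma}
\begin{proof}
For (i), consider an enrolment $(R,P)\gets\Gen(V+be_j)$. The point $V+y$ is
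within distance $t$ of the enrolled reading. So replacing the reference value
$\Rep(V+y,P)$ by $R$ changes the mean of $\sigma_i$ by at most $2\epsilon$.

Let $u^{(j)}$ be uniform on the first $j$ coordinates and zero elsewhere, and
put $a_j=\E\,\psi(y+u^{(j)})$. Then $a_0\ge1-\epsilon$ and $a_n=\theta$. For
$b=0$, the mean after the replacement is
\[\E\,\psi(y+u^{(j-1)})-\E\,\psi(y+u^{(j-1)}+e_j)=2(a_{j-1}-a_j),\]
because $a_j$ is the average of the two terms on the left. For $b=1$, the
enrolled reading $V'=V+e_j$ is also uniform, and $V+y=V'+y+e_j$. The two terms
are exchanged, so the mean is $-2(a_{j-1}-a_j)$. Averaging over $j$ gives
\[\E\,g\ge\frac4n(a_0-a_n)-4\epsilon
\ge\frac{4(0.4-\epsilon)}n-4\epsilon\ge\frac1n .\]

For (ii), $w+z_i$ is uniform, so the expectation is the same as in (i). The
last claim follows from $\E\,g\le\frac1{2n}+2\Pr[g\ge\frac1{2n}]$.
\end{proof}

\begin{lemma}\label{lem:adv}
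Let $(R^0,P^0)\gets\Gen(W)$. Suppose $w'$ is computed from $\crs$ and the
other enrolments, with $\Pr[w'\ne\perp]=\gamma$ and
$\Pr[w'\notin\{W,\perp\}]\le\beta$. The test
\[w'\ne\perp\quad\text{and}\quad\Rep(w',P^0)=R^*\]
has advantage at least $\gamma/2-\beta-\epsilon$. Without setup, it has
advantage at least $\gamma(1/2-\epsilon)-\beta$.
\end{lemma}
\begin{proof}
For uniform $R^*$, the test accepts with probability at most $\gamma/2$. For
$R^*=R^0$, it accepts whenever $w'=W$ and $\Rep(W,P^0)=R^0$. This has
probability at least $\gamma-\beta-\epsilon$. Without setup, $(R^0,P^0)$ is
independent of $w'$ given $W$, so the probability is at least
$(\gamma-\beta)(1-\epsilon)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:nec}.}
A uniform shift $z_0$ makes the challenge reading uniform. So weak reusability
and \eqref{eq:trivial} give $\theta\le0.6$ for large $\lambda$. Let $D$ be the
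decoder in shift mode with $\mu=w=W$. There is no CRS, so
Lemma~\ref{lem:gap}(ii) says that the gap is at least $1/n$ for every $w$ and
every $x$ within distance $t-1$ of $w$. By Lemma~\ref{lem:dec}, $(W,D)$ is
$(t-1)$-good with probability at least $1-2^{-n}$.

Suppose an efficient predictor finds $W$ from $D$ with non-negligible
probability. An adversary takes $z_0=0$ and $f_0$ the identity, requests the
enrolments \eqref{eq:send}, and builds $D$. It runs the predictor to get $w'$,
and resets $w'$ to $\perp$ unless $D(w')=w'$. For a good pair, this check
passes exactly when $w'=W$. So Lemma~\ref{lem:adv} applies with
$\beta=2^{-n}$ and non-negligible $\gamma$. This contradicts weak
reusability. \hfill$\square$

\smallskip
\noindent\textbf{Proof of Corollary~\ref{cor:it}.}
If $\theta>0.6$, use \eqref{eq:trivial} with a uniform shift. Otherwise build
$D$ in shift mode with $\mu=W$. Search for an $x$ with $D(x)\ne\perp$, and set
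$w'=D(x)$, or $w'=\perp$ if there is none. Lemma~\ref{lem:dec} and
Lemma~\ref{lem:gap}(ii) with $y=0$ give $\gamma\ge\frac1{4n}-2^{-n}$ and
$\beta=2^{-n}$. By Lemma~\ref{lem:adv}, the advantage is at least
$\frac1{8n}-\frac1{40n}-2^{1-n}\ge\frac1{20n}$. \hfill$\square$

\subsection{\textbf{Proof of Theorem~\ref{thm:bb}}}\label{app:bb}

In both parts, the challenge reading is $W$ itself and the other enrolments
are \eqref{eq:send} in near mode. In (a) the message is $\mu=w$, which
specifies the explicit list of distortions.

Take $\cB$ and $p'$ from Definition~\ref{def:bb} for $p=20n$, and let $q$
bound the number of oracle queries of $\cB$. For each large $\lambda$, we give
a circuit of fixed polynomial size that wins the game with probability at
least $c+1/p'-\mathrm{negl}(\lambda)$.

If $\theta>0.6$, take the uniform source, which is allowed in both parts, and
identity distortions in (b). The test \eqref{eq:trivial}, with the best $U$
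fixed, is an efficient attacker of advantage more than $0.1$. Running $\cB$
with it gives the required circuit. From now on, assume $\theta\le0.6$.

\emph{The attacker.} It is defined by a table of independent rows
$(w_\zeta,x_\zeta,\mu_\zeta,\mathbf u_\zeta)$, where $\mathbf u_\zeta$ is a
fresh set of decoder masks.
\begin{itemize}
\item In (a), $\zeta\in\bits^{k+\lambda}$. The string $w_\zeta$ is uniform,
$\mu_\zeta=w_\zeta$, and $x_\zeta=w_\zeta+y_\zeta$ for an independent uniform
$y_\zeta$ of weight at most $t-1$. The sampler reads $\zeta$ from its first
$k+\lambda\le n$ coins and outputs $w_\zeta$.
\item In (b), $\zeta\in\bits^n$ and $w_\zeta=x_\zeta=\zeta$, and $\mu_\zeta$ is
uniform in $\bits^{2n}$. The sampler is the identity. The distortion with
index $(l,j,h)$ maps $\zeta$ to $\zeta+b_le_j$, where $b=(0,1,\mu_\zeta)$.
\end{itemize}

A \emph{transcript} consists of a CRS and $P^1,\dots,P^\eta$. Row $\zeta$
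\emph{passes} on a transcript if the decoder built from that transcript and
$\mathbf u_\zeta$ maps $x_\zeta$ to $\mu_\zeta$. The distinguisher sets
$w'=w_\zeta$ for the first passing row, or $w'=\perp$ if there is none. It
then runs the test of Lemma~\ref{lem:adv}.

Given $(x_\zeta,\mathbf u_\zeta)$, the message $\mu_\zeta$ is uniform on
$\Vol(t-1)$ strings in (a), and on $2^{2n}$ strings in (b). So for every fixed
transcript, well formed or not,
\begin{equation}\label{eq:sound}
\sum_\zeta\Pr[\text{row $\zeta$ passes}]\le2^{-\lambda}.
\end{equation}

\emph{Almost every table gives a successful attacker.} In (a), we first check
that the source is $k$-spread. Fix a set $T$ of size $k$ and a string
$v\in\bits^k$. The number of rows with $w_\zeta[T]=v$ is binomial with mean
$2^\lambda$. It exceeds twice its mean with probability at most
$e^{-2^\lambda/3}$. There are at most $2^{2n}$ pairs $(T,v)$. So, except with
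negligible probability, $H_\infty(W[T])\ge k-1$ for all such $T$. Smaller sets
follow by summing over the extra coordinates.

In both parts, let $\gamma_\zeta$ be the probability that row $\zeta$ passes
on an honest transcript for $(w_\zeta,\mu_\zeta)$, over $\crs$ and the coins
of $\Gen$. It depends only on row $\zeta$. For a random table and a uniform
$\zeta$, the string $w_\zeta$ is uniform and independent of $x_\zeta+w_\zeta$,
which has weight at most $t-1$. By Lemma~\ref{lem:gap}(i) and
Lemma~\ref{lem:dec}, the average of the $\gamma_\zeta$ has expectation at
least $\frac1{4n}-2^{-n}$. There are at least $2^\lambda$ independent rows. So
by Hoeffding's inequality, the average is at least $\frac1{5n}$ except with
negligible probability.

Let $\beta$ be the probability, for a given table, that a row other than the
sampled one passes in the honest experiment. Those rows are independent of the
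transcript, so \eqref{eq:sound} gives $\E\beta\le2^{-\lambda}$. By Markov's
inequality, $\beta\le2^{-\lambda/2}$ for all but a $2^{-\lambda/2}$ fraction of
tables.

By Lemma~\ref{lem:adv}, all but a negligible fraction of tables give an
attacker in the class with advantage at least
\[\frac1{10n}-\frac1{40n}-2^{-\lambda/2}\ge\frac1{20n}.\]
Hence, with a random table, $\cB$ wins with probability at least
$c+1/p'-\mathrm{negl}(\lambda)$.

\emph{Efficient simulation.} A row is \emph{touched} once $\cB$ queries it
through the sampler in (a), or through a distortion oracle in (b). The
simulator draws each row when it is first touched, and stores it. It answers a
distinguisher query by searching only the touched rows. This takes polynomial
time.

Couple the real and simulated runs by using the same table and the same coins
for $\cB$ and the challenger. They agree until $\cB$ submits a transcript on
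which an untouched row passes. In the simulated run, conditioned on everything
up to a given query, the untouched rows still have their original
distribution. By \eqref{eq:sound}, the runs differ with probability at most
$q2^{-\lambda}$. This bound is statistical, so it also holds for an
inefficient challenger.

Thus $\cB$ together with the simulator is efficient and wins with probability
at least $c+1/p'-\mathrm{negl}(\lambda)$. The assumption is false.
\hfill$\square$

\end{document}
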